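# Order-Optimal Step-Size Selection in ADMM for Strictly Feasible Model Predictive Control with Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the step-size of the alternating direction method of multipliers (ADMM) for linear model predictive control with state and input constraints and an arbitrarily long horizon. We assume a stabilizable plant, a dissipative (for instance, positive definite) quadratic cost, bounded data, and a bounded trajectory that satisfies the constraints with a fixed margin. Linear independence of the active constraints is not needed. For constant or slowly increasing step-sizes with sum $S_K$, the weighted average of $K$ iterates has error $O(S_K^{-1/4})$ at every stage, uniformly in the horizon. A two-state plant with box constraints and a bounded warm start attains this order. Thus a constant step-size gives $K^{-1/4}$. A linearly increasing one gives $K^{-1/2}$, also for the last iterate, and no rule with one step-size per stage and iteration has a better worst-case order. We then let the step-sizes follow a fixed parabola along a sufficiently long horizon $N$. One sufficiently under-relaxed ADMM iteration per sample, with a single offline factorization, keeps the nominal closed loop within $O(N^{-1/2})$ of the infinite-horizon optimal trajectory after a transient. The long-run root-mean-square error is $O(N^{-1})$. In the worst case, no deterministic controller with $N$ steps of preview improves either order, whatever its computing power.

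## I. Introduction

The Alternating Direction Method of Multipliers (ADMM) [1] is a common solver for the quadratic programs (QPs) of Model Predictive Control (MPC). With the dynamics in one block and the constraints in the other, an iteration consists of a Riccati sweep and one projection per stage. Its speed depends strongly on the step-size.

Ghadimi et al. [2] derived the best constant step-size for strictly convex QPs whose constraint matrix has full row rank. Raghunathan and Di Cairano [3] treated the splitting above and proposed the geometric mean $\beta^*$ of the extreme eigenvalues of the reduced Hessian. In [4] they observed that the proof in [3] does not keep the contraction factor away from one. They obtained instead a linear rate under the linear independence constraint qualification (LICQ), which depends on an angle between the dynamics and the active constraints. The tight linear rates of [5] need smoothness and rank conditions. Recent methods adapt one penalty per constraint to obtain fast local convergence [6], [7].

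An MPC designer needs an iteration budget that is valid for all admissible data and does not deteriorate with the horizon $N$. The results above do not supply one, since the angle can tend to zero with $N$ for a fixed plant. The sublinear bounds of [8]–[10] involve no angle. However, they contain the Euclidean norm of the initial error, which is of order $\sqrt N$ under persistent references or disturbances. Horizon-independent bounds are known for Hessian spectra [11] and, under uniform regularity, for the sensitivity of the solution [12], [13]. Lin et al. [14] turn such sensitivity bounds into regret bounds for MPC with exact solves.

Real-time schemes perform only a few iterations per sample [15], and their closed loop with ADMM is studied in [16]. The work closest to our closed-loop result is that of Li, Chen and Li [17]. They update each stage repeatedly as it moves through the preview window, and nearly match the lower bound for all controllers with that preview. Their problem has no inequality constraints.

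This paper treats general convex stage constraints under a uniform feasibility margin, with the assumptions stated in Section II. There are two main results.

- **A horizon-independent step-size law.** For constant or slowly increasing step-sizes, the worst-case stage error of the weighted average iterate has exact order $S_K^{-1/4}$, where $S_K$ is the sum of the first $K$ step-sizes. So $\beta^*$, like any step-size that is fixed independently of $K$, needs order $\varepsilon^{-4}$ iterations for accuracy $\varepsilon$. A linearly increasing step-size needs order $\varepsilon^{-2}$, which is optimal among stagewise scalar step-sizes. The worst case ranges over horizons, data and bounded warm starts (Theorems 1 and 2).
- **One iteration per sample attains the preview limit.** The increasing schedule can be laid out along the horizon, so that it requires no refactorization. For large $N$ and a small relaxation parameter, one iteration per sample then follows the infinite-horizon optimum with the best worst-case order available to any deterministic controller with the same preview (Theorems 3 and 4).

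Several tools are borrowed. Increasing step-sizes under strong convexity go back to [9], [10], and relaxation to [18]. Localizing an energy by a slowly varying weight is the technique of Saint-Venant estimates in elasticity [19]. Storage functions are standard in turnpike theory [20], and the finite-propagation argument follows [21]. An alternating saturated arc, which forms one half of our example, is used in [14] to show that exponential decay of sensitivity can fail.

Section II states the problem and bounds its multipliers. Section III gives the iteration, and Section IV proves its convergence uniformly in the horizon. Section V proves the matching lower bounds. Section VI treats the closed loop, and Section VII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm of a stage vector, and $(a,b)$ is vertical stacking. For a sequence of stage vectors, $\|z\|^2=\sum_t|z_t|^2$ and $\|z\|_\psi^2=\sum_t\psi_t^2|z_t|^2$. Sums over $t$ run from $0$ to $N-1$ unless indicated. The projection onto $\mathcal Y$ is $\mathbb P_{\mathcal Y}$. As in [3], $\lambda\perp y\in\mathcal Y$ means that $y\in\mathcal Y$ and $\lambda^\top(y'-y)\ge0$ for all $y'\in\mathcal Y$.

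## II. QP Formulation

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+d_t, \tag{1}$$
with $x_0$ given and known disturbances $d_t$. Put $y_t=(x_{t+1},u_t)$, and call $y$ a *trajectory* if (1) holds. The problem is
$$\min_y\ \sum_t\Big(\tfrac12y_t^\top Qy_t+q_t^\top y_t\Big)\quad\text{s.t. } y\text{ is a trajectory},\quad y_t\in\mathcal Y_t. \tag{2}$$
Here $Q\succeq0$, the $q_t$ encode references, and the sets $\mathcal Y_t$ are closed and convex. They need not be polyhedral or bounded.

*Assumption 1:* $(A,B)$ is stabilizable.

*Assumption 2:* There are $m>0$ and $P\succeq0$ such that, whenever $x_+=Ax+Bu$ and $y=(x_+,u)$,
$$y^\top Qy\ge m|y|^2+x_+^\top Px_+-x^\top Px .$$

*Assumption 3:* There are $D,\eta>0$ and a trajectory $\bar y$ such that, for all $t$, $|q_t|\le D$, $|\bar y_t|\le D$, and $\mathcal Y_t$ contains the ball of radius $\eta$ about $\bar y_t$.

Assumption 2 holds with $P=0$ if $Q\succ0$. It also holds if $Q=\mathrm{diag}(Q_x,R)$ with $R\succ0$ and $(A,Q_x)$ detectable: add to $Q_x$ a small multiple of an observer Lyapunov matrix to obtain $P$. Summing it over the stages bounds the reduced Hessian below by $mI$ for every $N$. No algorithm below needs to know $\bar y$.

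The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $A,B,Q,P,m,D,\eta$. They never depend on $N$.

Call $(y,s)$ *stationary* if $y$ is a trajectory and there are costates $p_t$, with $p_N=0$, such that
$$s_t=Qy_t+q_t+(p_t-A^\top p_{t+1},\,-B^\top p_t). \tag{3}$$
A *KKT point* is a stationary pair $(y^*,\lambda^*)$ with $\lambda_t^*\perp y_t^*\in\mathcal Y_t$ for all $t$. By strong convexity and Slater's condition, a KKT point exists and $y^*$ is the unique solution of (2).

Differences of solutions of (1) and (3) satisfy
$$e_t=(\chi_{t+1},\nu_t),\qquad \chi_{t+1}=A\chi_t+B\nu_t,\qquad \sigma_t=Qe_t+(p_t-A^\top p_{t+1},\,-B^\top p_t). \tag{4}$$
We call $(e,\sigma)$ a *variation* if (4) holds for $0\le t<N$, with arbitrary $\chi_0$ and $p_N$. We set $|e_{-1}|:=|\chi_0|$.

Fix $F$ and $\rho\in(0,1)$ with $\|(A+BF)^j\|\le C\rho^j$. A positive sequence is *slowly varying* if the ratios of consecutive terms lie in $[\rho^{1/2},\rho^{-1/2}]$. The next lemma measures how much monotonicity is lost when the stages are weighted unequally.

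***Lemma 1:*** Suppose Assumptions 1 and 2 hold. For every variation there are numbers $h_t\ge|e_{t-1}|$ with the following properties. For all weights $\phi_t\ge0$,
$$\sum_t\phi_te_t^\top\sigma_t\ge m\sum_t\phi_t|e_t|^2-\sum_{t=1}^{N-1}|\phi_t-\phi_{t-1}|\,|e_{t-1}|h_t-\phi_0|\chi_0|h_0-C\phi_{N-1}|e_{N-1}||p_N|. \tag{5}$$
For every slowly varying $g$ and $i\in\{1,2\}$,
$$\sum_tg_th_t^i\le C\Big(\sum_tg_t(|e_t|^i+|\sigma_t|^i)+g_0|\chi_0|^i+g_{N-1}|p_N|^i\Big). \tag{6}$$

*Proof:* Let $J_t=\chi_t^\top(P\chi_t-A^\top p_t)$. By (4),
$$e_t^\top(\sigma_t-Qe_t)=p_t^\top A\chi_t-p_{t+1}^\top A\chi_{t+1}.$$
Assumption 2 therefore gives
$$e_t^\top\sigma_t\ge m|e_t|^2+J_{t+1}-J_t. \tag{7}$$
Write $\sigma_t-Qe_t=(z_t^x,z_t^u)$. Then $p_t=A^\top p_{t+1}+z_t^x$ and $B^\top p_t=-z_t^u$, so
$$A^\top p_t=(A+BF)^\top(A^\top p_{t+1}+z_t^x)+F^\top z_t^u .$$
Solving this recursion backward yields $|P\chi_t|+|A^\top p_t|\le h_t$, where, with $C\ge1$,
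$$h_t:=C\Big(|e_{t-1}|+\sum_{j=t}^{N-1}\rho^{j-t}(|e_j|+|\sigma_j|)+\rho^{N-t}|p_N|\Big).$$
Hence $|J_t|\le|e_{t-1}|h_t$. Also $J_N\ge-C|e_{N-1}||p_N|$, because $P\succeq0$. Multiplying (7) by $\phi_t$ and summing by parts proves (5).

For (6), use $g_t\rho^{j-t}\le g_j\rho^{(j-t)/2}$ for $j\ge t$ and exchange the sums. When $i=2$, first apply the Cauchy–Schwarz inequality with weights $\rho^{j-t}$. ∎

***Lemma 2:*** Suppose Assumptions 1–3 hold. Every KKT point and its costates satisfy $|y_t^*|+|\lambda_t^*|+|p_t|\le C$ for all $t$.

*Proof:* The pair $e_t=y_t^*-\bar y_t$, $\sigma_t=\lambda_t^*-Q\bar y_t-q_t$ is a variation with $\chi_0=0$ and $p_N=0$. Testing $\lambda_t^*\perp y_t^*$ on the ball about $\bar y_t$ gives $e_t^\top\lambda_t^*\le-\eta|\lambda_t^*|$. Thus $e_t^\top\sigma_t\le-\eta|\lambda_t^*|+C|e_t|$.

Let $Y=1+\max_t|e_t|$. Fix a stage $\tau$ and take $\phi_t=\exp(-\delta|t-\tau|)$ with $\delta=c/Y$. For small $c$, the sequence $\phi$ is slowly varying and $|\phi_t-\phi_{t-1}|\le2\delta\phi_t$. By (5), and (6) with $i=1$,
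$$\sum_t\phi_t(m|e_t|^2+\eta|\lambda_t^*|)\le C\sum_t\phi_t|e_t|+C\delta Y\sum_t\phi_t(|e_t|+|\lambda_t^*|+1).$$
Choose $c$ so that $C\delta Y\le\eta/2$, and absorb the terms in $|e_t|$ by Young's inequality. This gives
$$m|e_\tau|^2+\eta|\lambda_\tau^*|\le C\sum_t\phi_t\le CY.$$
Taking $\tau$ to maximize $|e_\tau|$ shows that $Y\le C$. Then $|\lambda_\tau^*|\le C$ for every $\tau$. The recursion in the proof of Lemma 1 bounds $A^\top p_t$, and hence $p_t$. ∎

## III. ADMM Algorithm

We use the splitting of [3] with unscaled multipliers, one step-size $\beta_t>0$ per stage, and a relaxation parameter $\alpha\in(0,1]$. One iteration maps $(w,\lambda)$ to $(w^+,\lambda^+)$ by
$$\begin{aligned}
y^+&=\arg\min_{\text{trajectories }y}\ \sum_t\Big(\tfrac12y_t^\top Qy_t+q_t^\top y_t+\tfrac{\beta_t}2|y_t-w_t-\lambda_t/\beta_t|^2\Big),\\
\hat y_t&=\alpha y_t^++(1-\alpha)w_t,\\
w_t^+&=\mathbb P_{\mathcal Y_t}(\hat y_t-\lambda_t/\beta_t),\\
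\lambda_t^+&=\lambda_t+\beta_t(w_t^+-\hat y_t).
\end{aligned} \tag{8}$$
For $\alpha=1$ and equal step-sizes, this is the iteration of [3].

The first line makes $(y^+,s)$ stationary, where $s_t=\lambda_t+\beta_t(w_t-y_t^+)$. The projection gives $\lambda_t^+\perp w_t^+\in\mathcal Y_t$. A KKT point is a fixed point for all step-sizes and all $\alpha$.

A starting point is *admissible* if $\lambda_t\perp w_t\in\mathcal Y_t$ and $|w_t|,|\lambda_t|\le D$ for all $t$. The cold start $w_t=\mathbb P_{\mathcal Y_t}(0)$, $\lambda_t=0$ is admissible.

Consider one stage and drop its index. Given a reference pair $\lambda^\circ\perp y^\circ\in\mathcal Y$, define
$$a=w-y^\circ,\quad b=\lambda-\lambda^\circ,\quad e=y^+-y^\circ,\quad\sigma=s-\lambda^\circ,\quad r=y^+-w,$$
and define $a^+,b^+$ likewise. If $\lambda\perp w\in\mathcal Y$, adding the two variational inequalities gives $\kappa:=-a^\top b\ge0$. For any $\beta'>0$ we then have
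$$\sigma=b-\beta r,\qquad\beta e+\sigma=\beta a+b,\qquad|\beta'a+b|^2\le\beta'^2|a|^2+|b|^2\le|\beta'a-b|^2. \tag{9}$$

***Lemma 3:*** Suppose $\lambda\perp w\in\mathcal Y$. Suppose also that either $\beta'=\beta$, or $\beta\ge m$ and $0\le\beta-\beta'\le\alpha m/8$. Then
$$|\beta a^+-b^+|^2\le|\beta'a-b|^2-\alpha\beta\Big(2e^\top\sigma-\frac m2|e|^2\Big)-\frac\alpha2\beta^2|r|^2. \tag{10}$$

*Proof:* From (8), $\beta a^+-b^+=\beta a-b+\alpha\beta r$. Moreover,
$$e^\top\sigma=(a+r)^\top(b-\beta r)=-\kappa-(\beta a-b)^\top r-\beta|r|^2.$$
Combining these gives
$$|\beta a^+-b^+|^2=|\beta a-b|^2-2\alpha\beta e^\top\sigma-2\alpha\beta\kappa-\alpha(2-\alpha)\beta^2|r|^2.$$
This proves the claim when $\beta'=\beta$. In the other case, $|a|^2\le2|e|^2+2|r|^2$ and $m\le\beta$ give
$$|\beta a-b|^2-|\beta'a-b|^2\le2(\beta-\beta')(\beta|a|^2+\kappa)\le\frac{\alpha m\beta}2|e|^2+\frac{\alpha\beta^2}2|r|^2+2\alpha\beta\kappa .$$
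Adding the last two displays proves (10). ∎

### A. Comparison with the Usual Analysis

The usual analysis sums an inequality such as (10) over all stages with equal weights. For a constant step-size, this bounds the mean-square error of $K$ iterates by $O(N/K)$, which is informative only when $K\gg N$. We use unequal weights and pay for their variation through Lemma 1. It turns out that, in effect, only about $\sqrt{S_K}$ stages contribute to the error at any given stage.

## IV. Convergence of the Algorithm

In this section $\alpha=1$, and iteration $k=0,1,\dots$ uses the same step-size $\beta(k)$ at every stage. A schedule is *regular* if it is constant, or if
$$\beta(0)\ge m\qquad\text{and}\qquad0\le\beta(k+1)-\beta(k)\le m/8\quad\text{for all }k.$$
Here and in Section V, constants may also depend on $\beta(0)$. Put $\beta(-1)=\beta(0)$ and
$$S_K=\sum_{k<K}\beta(k),\qquad\tilde y^K=\frac1{S_K}\sum_{k<K}\beta(k)y^{k+1}.$$
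The proof has three parts:

- the energy in (10) is weighted by a profile of width $\sqrt{S_K}$;
- the variation of the profile increases this energy by at most a constant factor over $K$ iterations;
- by Lemma 2, the initial weighted energy is at most proportional to the width.

The next lemma allows the reference point to solve a problem with different linear terms, which Section V will need. Superscript $k$ on $a,b,e,\sigma,r$ refers to the iteration that starts from $(w^k,\lambda^k)$.

***Lemma 4:*** Suppose Assumptions 1–3 hold, the schedule is regular, and the start is admissible. There is a constant $c_0>0$ such that, for every $K\ge1$, $\delta:=c_0S_K^{-1/2}\le1$ and the following holds.

Let the reference $(y^\circ,\lambda^\circ)$ be a KKT point of (2) with $q$ replaced by $q^\circ$. Let $\psi_t\ge0$ and $\epsilon\ge0$ satisfy
$$\psi_t+\epsilon>0,\qquad|\psi_t-\psi_{t-1}|\le\delta(\psi_t+\epsilon),\qquad\psi_t(q_t-q_t^\circ)=0.$$
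Define
$$\mathcal E_k=\|\beta(k-1)a^k-b^k\|_\psi^2,\qquad G=\max_{k<K}\big(\|e^k\|^2+\|\sigma^k\|^2\big)+\|q-q^\circ\|^2.$$
Then
$$\max_{k\le K}\mathcal E_k+\sum_{k<K}\Big(\beta(k)\|e^k\|_\psi^2+\beta(k)^2\|r^k\|_\psi^2\Big)\le C(\mathcal E_0+\epsilon^2G). \tag{11}$$

*Proof:* Fix $k<K$ and write $\beta=\beta(k)$. The pair $(e^k,\sigma^k-q+q^\circ)$ is a variation with $\chi_0=0$ and $p_N=0$. Let $\phi_t=\psi_t^2$ and $g_t=\delta^2(\psi_t+\epsilon)^2$. For small $c_0$, the sequence $g$ is slowly varying.

We have $|\phi_t-\phi_{t-1}|\le2\psi_{t-1}\sqrt{g_t}+g_t$ and $|e_{t-1}|\le h_t$. Therefore
$$|\phi_t-\phi_{t-1}||e_{t-1}|h_t\le\frac m4\psi_{t-1}^2|e_{t-1}|^2+Cg_th_t^2.$$
Apply (5) and (6), and take $c_0$ small enough that $C\delta^2\le m/4$. This gives
$$\sum_t\psi_t^2(e_t^k)^\top\sigma_t^k\ge\frac m2\|e^k\|_\psi^2-C\delta^2\big(\|\sigma^k\|_\psi^2+\epsilon^2G\big).$$
By (9), $\|\sigma^k\|_\psi^2\le2\mathcal E_k+2\beta^2\|r^k\|_\psi^2$. Now sum (10) with weights $\psi_t^2$ and $\beta'=\beta(k-1)$. Since $\beta\delta^2\le c_0^2$, for small $c_0$ we obtain
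$$\mathcal E_{k+1}+\frac m2\beta\|e^k\|_\psi^2+\frac14\beta^2\|r^k\|_\psi^2\le(1+C\beta\delta^2)\mathcal E_k+C\beta\delta^2\epsilon^2G.$$
Finally, $\sum_{k<K}\beta(k)\delta^2=c_0^2$, so the discrete Gronwall inequality gives (11). ∎

***Theorem 1:*** Suppose Assumptions 1–3 hold, the schedule is regular, and the start is admissible. For every horizon $N$, every stage $t$ and every $K\ge1$,
$$|\tilde y_t^K-y_t^*|^2\le\frac1{S_K}\sum_{k<K}\beta(k)|y_t^{k+1}-y_t^*|^2\le CS_K^{-1/2},\qquad|w_t^K-y_t^*|\le\frac{CS_K^{1/4}}{\beta(K-1)}. \tag{12}$$

*Proof:* Apply Lemma 4 with reference $(y^*,\lambda^*)$, $\epsilon=0$ and $\psi_j=\exp(-\delta|j-t|/2)$. By Lemma 2,
$$\mathcal E_0\le C\sum_j\psi_j^2\le C/\delta\le C\sqrt{S_K}.$$
Since $\psi_t=1$, the first claim follows from (11) and convexity. The second follows from (11) and (9), which gives $\beta(K-1)^2|a_t^K|^2\le\mathcal E_K$. ∎

## V. Optimal Step-Size Selection

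All lower bounds use one controllable plant with $x_0=0$, $d_t=0$, $Q=I$ and a fixed box:
$$x^1_{t+1}=x^1_t+u_t,\qquad x^2_{t+1}=\tfrac52x^1_t+2u_t,\qquad|x^1|\le2,\quad|x^2|\le\tfrac52,\quad|u|\le2. \tag{13}$$
Superscripts on $x$ denote components. If $|q_t|\le6$, Assumptions 1–3 hold with $m=1$, $P=0$, $\bar y=0$, $\eta=2$ and $D=6$. The reduced Hessian is the identity, so $\beta^*=1$.

Put $\xi_t=x^1_{t+1}$ and $\xi_{-1}=0$. The trajectories are the sequences $y=Z\xi$ given by
$$y_t=\xi_tf+\xi_{t-1}f',\qquad f=(1,2,1),\qquad f'=(0,\tfrac12,-1).$$
Note that $f^\top f'=0$ and $\gamma:=|f|^2+|f'|^2=29/4$. A trajectory $y$ and a vector $s$ form a stationary pair exactly when $Z^\top(y+q-s)=0$. Here $(Z^\top z)_t=f^\top z_t+f'^\top z_{t+1}$, with $z_N=0$.

***Lemma 5:*** Let $16\le L<N$. For the plant (13) there are linear terms $q^\circ$ and $q$, bounded by $6$ and differing only at stage $L-1$, with KKT points $(y^\circ,\lambda^\circ)$ and $(y^*,\lambda^*)$ such that
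$$|u_0^*-u_0^\circ|\ge L^{-1/2}/124.$$
The pair $(y^\circ,\lambda^\circ)$ is an admissible start.

*Proof:* Choose $\ell\ge1$ with $16^\ell\le L<16^{\ell+1}$. Let $y^\circ=Z\xi^\circ$, where
$$\xi_t^\circ=1\ \ (0\le t\le\ell),\qquad\xi_t^\circ=(-1)^{t-\ell}\ \ (\ell<t<L),\qquad\xi_t^\circ=0\ \ (t\ge L).$$
The bound on $x^2$ is active at stages $1,\dots,\ell$. A bound on $u$ is active at stages $\ell+1,\dots,L-1$. All other bounds have slack at least $1/2$. Let $\lambda_t^\circ$ be twice the inward unit normal of the active bound, or zero if there is none. With $q^\circ=\lambda^\circ-y^\circ$, the pair $(y^\circ,\lambda^\circ)$ is a KKT point.

Obtain $q$ by subtracting $1$ from the first entry of $q_{L-1}^\circ$. Define
$$\zeta_t=(-\tfrac14)^{\min(t,\ell)}\ \ (0\le t<L),\qquad\zeta_t=0\ \ (t\ge L),\qquad\vartheta=\frac{\zeta_\ell}{\gamma\|\zeta\|^2},$$
and put $y^*=y^\circ+\vartheta Z\zeta$. The active entries of $Z\zeta$ vanish. Its other entries are at most $5/2$ in modulus, and $|\vartheta|\le1/29$. Hence $y^*$ is feasible and has the same active set.

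We seek $\lambda^*$ by adding a scalar $\mu_t$ to the active entry of $\lambda_t^\circ$, for $1\le t<L$. Identify $\mu$ with the resulting sequence of stage vectors. Since $Z^\top Z\zeta=\gamma\zeta$, stationarity reads
$$(Z^\top\mu)_t=\gamma\vartheta\zeta_t-\mathbf 1_{\{t=L-1\}}. \tag{14}$$
This holds trivially for $t\ge L$. We solve the other equations backward.

- For $\ell<t<L$, the left side is $\mu_t-\mu_{t+1}$, with $\mu_L=0$. Hence $\mu_t=-1+(L-t)\zeta_\ell^2/\|\zeta\|^2\in[-1,0]$.
- For $1\le t\le\ell$, the left side is $2\mu_t-\mu_{t+1}$ if $t=\ell$, and $2\mu_t+\frac12\mu_{t+1}$ otherwise. The right side has modulus at most $1$, so $|\mu_t|\le1$ by induction.
- Both sides of (14) are orthogonal to $\zeta$, and $\zeta_0=1$. So the equation for $t=0$ follows from the others.

Since $|\mu_t|\le1$, the multipliers keep their signs, and $(y^*,\lambda^*)$ is a KKT point. Finally, $u_0^*-u_0^\circ=\vartheta$, and $\gamma\|\zeta\|^2\le\frac{29}4(\frac{16}{15}+16)<124$. The claim follows from $4^{-\ell}\ge L^{-1/2}$. ∎

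Both instances satisfy LICQ and strict complementarity. LICQ is not uniform, because $\|\mu\|\ge c\sqrt L$ while $\|Z^\top\mu\|\le2$.

***Theorem 2:*** Consider the plant (13) and any $K\ge1$.

(i) For every regular schedule with $\alpha=1$, there are a horizon, linear terms bounded by $6$, and an admissible start such that $|\tilde y_0^K-y_0^*|\ge cS_K^{-1/4}$.

(ii) There are a horizon, linear terms bounded by $6$, and an admissible start such that, for all $1\le k\le K$,
$$|y_0^k-y_0^*|=|w_0^k-y_0^*|\ge(K+16)^{-1/2}/124.$$
This holds for all positive step-sizes and all relaxation parameters in (8). They may vary with the stage and the iteration, and may be chosen with full knowledge of the problem.

*Proof:* In both parts, take $N=L+1$ in Lemma 5 and run ADMM with linear terms $q$ from $(y^\circ,\lambda^\circ)$.

(i) Let $\delta$ be as in Lemma 4. Put $L=\lceil\Lambda/\delta\rceil+1$, where $\Lambda\ge16$ is fixed below.

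First apply Lemma 4 with reference $(y^*,\lambda^*)$, $\psi\equiv1$ and $\epsilon=0$. The initial energy is at most $CL$. Hence $\|y^{k+1}-y^*\|^2$, $\|\lambda^k-\lambda^*\|^2$ and $\beta(k)^2\|r^k\|^2$ are at most $CL$ for all $k<K$. By (9) and Lemma 2, it follows that $G\le CL$ for the reference $(y^\circ,\lambda^\circ)$.

Next apply Lemma 4 with that reference and
$$\epsilon=\exp(-\delta(L-1)/2),\qquad\psi_t=\max\{\exp(-\delta t/2)-\epsilon,\,0\}.$$
Then $\psi_{L-1}=0$, $\psi_0\ge1/2$ and $\mathcal E_0=0$. Also $\epsilon^2\le\exp(-\Lambda)$ and $L\le3\Lambda/\delta$. Therefore
$$|\tilde y_0^K-y_0^\circ|^2\le\frac{C\epsilon^2L}{S_K}\le\frac{C\Lambda^2\exp(-\Lambda)}L.$$
Fix $\Lambda$ so that the right side is at most $248^{-2}/L$. Lemma 5 then gives $|\tilde y_0^K-y_0^*|\ge L^{-1/2}/248\ge cS_K^{-1/4}$.

(ii) Take $L=K+16$. Since $f^\top f'=0$, the first line of (8) has a diagonal Hessian in the variables $\xi$. So $y_t^+$ depends only on the entries of $q,w,\lambda,\beta$ at stages $t-1$, $t$ and $t+1$. The remaining lines of (8) act stagewise.

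The start is a fixed point for $q^\circ$, and $q=q^\circ$ before stage $L-1$. By induction,
$$(y_t^k,w_t^k,\lambda_t^k)=(y_t^\circ,y_t^\circ,\lambda_t^\circ)\qquad\text{for }t<L-1-k.$$
This includes $t=0$ for all $k\le K$, and Lemma 5 completes the proof. ∎

***Corollary 1:*** Under Assumptions 1–3 and from an admissible start, the following hold uniformly in the horizon and the stage.

(i) Every constant step-size gives $|\tilde y_t^K-y_t^*|\le CK^{-1/4}$. For the plant (13), neither $\tilde y^K$ nor $y^K$ satisfies a uniform bound $o(K^{-1/4})$.

(ii) The schedule
$$\beta(k)=m(1+k/8) \tag{15}$$
gives $|w_t^K-y_t^*|\le CK^{-1/2}$. For the plant (13), no choice of step-sizes in (8) gives a uniform bound $o(K^{-1/2})$.

*Proof:* Substitute the two schedules in Theorems 1 and 2. A uniform bound $o(K^{-1/4})$ for $y^K$ would imply one for the average $\tilde y^K$. ∎

The recommended step-size thus uses only the curvature bound $m$ and the iteration count.

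## VI. Model Predictive Control

The schedule (15) changes the Riccati gains at every iteration. In receding-horizon operation this can be avoided. A stage enters at the far end of the window and stays for $N$ samples before its input is applied. Its position in the window can therefore serve as its iteration counter.

From now on, Assumption 3 holds for all $t\ge0$. We first define the target.

***Lemma 6:*** Suppose Assumptions 1–3 hold. As $N\to\infty$, the solutions of (2) converge stagewise to a trajectory $y^\infty$. There are multipliers $\lambda_t^\infty\perp y_t^\infty\in\mathcal Y_t$ and costates that satisfy (3) for all $t\ge0$. These three sequences are bounded by $C$.

*Proof:* By Lemma 2 and a diagonal argument, every sequence of horizons has a subsequence along which the KKT points and costates converge stagewise. Each limit has the stated properties.

The difference of two limits is a bounded variation with $\chi_0=0$ and $e_t^\top\sigma_t\le0$. By (7),
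$$m\sum_{j<t}|e_j|^2\le-J_t\le C|e_{t-1}|.$$
The right side is bounded, so $e$ is square summable. The right side then tends to zero, so $e=0$. ∎

The actual plant may be subject to an additional unmeasured disturbance $v_k$:
$$x(k+1)=Ax(k)+Bu(k)+d_k+v_k,\qquad x(0)=x_0.$$
Write $y(k)=(x(k+1),u(k))$. At time $k$ the controller knows $x(k)$ and the data of stages $k,\dots,k+N-1$. It uses the fixed profile
$$\beta_t=m\Big(1+\frac{\alpha(N-t)^2}{16N}\Big),\qquad t=0,\dots,N, \tag{16}$$
where $t$ is the position in the window and $\beta_N$ occurs only in the analysis. From an admissible start, it does the following at every sample.

1. Perform one iteration (8) on the current window, with initial state $x(k)$.
2. Apply the input component of $y_0^+$.
3. Shift $(w^+,\lambda^+)$ by one stage, and give the entering stage the cold start.

The Riccati gains are computed once. Each sample costs one backward sweep, one forward sweep and $N$ projections. The QP on the window need not be feasible.

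The proof uses the following consequences of (16):
$$0\le\beta_t-\beta_{t+1}\le\min\Big\{\frac{\alpha m}8,\ \sqrt{\frac{m\beta_t}N}\Big\},\qquad\beta_t\ge m,\qquad\beta_{N-1}\le2m,\qquad\beta_0\ge\frac{\alpha mN}{16}. \tag{17}$$
The square-root bound is the reason for a parabola. A linear ramp violates it near the far end.

***Theorem 3:*** Suppose Assumptions 1–3 hold. There is $\alpha_0\in(0,1]$, and for each $\alpha\in(0,\alpha_0]$ there is $N_0$, such that the following hold for all $N\ge N_0$. If $v\equiv0$, then for all $k\ge0$,
$$|y(k)-y_k^\infty|^2\le C\Big(\frac1{\alpha^2N}+N\exp(-ck/N)\Big). \tag{18}$$
For arbitrary $v$ and all $T\ge1$,
$$\frac1T\sum_{k<T}|y(k)-y_k^\infty|^2\le C\Big(\frac1{\alpha^2N^2}+\frac NT+\frac1T\sum_{k<T}|v_k|^2\Big). \tag{19}$$
The constants $\alpha_0,C,c$ depend only on $A,B,Q,P,m,D,\eta$. The threshold $N_0$ depends on these and on $\alpha$.

*Proof:* At time $k$, take $(y_{k+t}^\infty,\lambda_{k+t}^\infty)$ as the reference at position $t$. Then $(e,\sigma)$ is a variation with $\chi_0=\chi(k):=x(k)-x_k^\infty$. By Lemma 6, $|p_N|\le C$. Also $y(k)-y_k^\infty=e_0+(v_k,0)$.

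For a small $\delta>0$, fixed in Step 1, define the slowly varying weights $g_t=\exp(-\delta t)+1/N$. Put
$$E_t=|\beta_{t+1}a_t-b_t|^2,\qquad\Gamma=\sum_tg_tE_t,\qquad H=\sum_tg_t(\beta_t^2|e_t|^2+|\sigma_t|^2),\qquad X=\beta_0^2|\chi_0|^2.$$
By (6) and $\beta_t\ge m$,
$$\sum_tg_th_t^2\le C(H+X+1), \tag{20}$$
with $C$ independent of $\delta$. No constant below depends on $\alpha$.

*Step 1: the trajectory update is local.* We claim that
$$H\le C(\Gamma+X+1). \tag{21}$$
By (9) and $\beta_t\le\frac98\beta_{t+1}$, we have $|\beta_te_t+\sigma_t|^2\le2E_t$. With $\phi_t=g_t\beta_t$, this gives
$$H+2\sum_t\phi_te_t^\top\sigma_t\le2\Gamma.$$
We bound the three negative terms in (5).

By (17), $|\phi_t-\phi_{t-1}|\le(2\delta+N^{-1/2})g_t\beta_{t-1}$. Using (20) and $g_t\le g_{t-1}$, the interior term is at most $C(\delta+N^{-1/2})(H+X+1)$. The front term is at most $\delta g_0h_0^2+X/\delta$. The terminal term is at most $m\phi_{N-1}|e_{N-1}|^2+C$, since $\phi_{N-1}\le4m$. Thus
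$$H\le2\Gamma+C(\delta+N^{-1/2})(H+X+1)+2X/\delta+C.$$
Fixing $\delta$ small and taking $N$ large proves (21). This step used only that $(e,\sigma)$ is a variation with $|p_N|\le C$ and $|\beta_te_t+\sigma_t|^2\le2E_t$.

*Step 2: the shift removes energy.* Let $\omega_{-1}=1$ and $\omega_t=\omega_{t-1}+g_t$, so that $1\le\omega_t\le C$. Put $V=\sum_t\omega_tE_t$.

After the shift, the new $E_{t-1}$ equals $|\beta_ta_t^+-b_t^+|^2$ for $1\le t<N$, and the new $E_{N-1}$ is at most $C$. By (17), Lemma 3 applies with $\beta=\beta_t$ and $\beta'=\beta_{t+1}$. Now take $\phi_t=\omega_{t-1}\beta_t$. Since $\sum_t\omega_{t-1}E_t=V-\Gamma$,
$$V(k+1)\le V(k)-\Gamma+C-\alpha\sum_t\phi_t\Big(2e_t^\top\sigma_t-\frac m2|e_t|^2\Big).$$
By (17), $|\phi_t-\phi_{t-1}|\le g_{t-1}\beta_{t-1}+C\sqrt{\phi_{t-1}/N}$. Using $g_{t-1}\le Cg_t$ and $1/N\le g_t$, we get
$$|\phi_t-\phi_{t-1}||e_{t-1}|h_t\le\frac m4\phi_{t-1}|e_{t-1}|^2+g_{t-1}\beta_{t-1}^2|e_{t-1}|^2+Cg_th_t^2.$$
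The front term in (5) is at most $X+g_0h_0^2$. The terminal term is at most $\frac m4\phi_{N-1}|e_{N-1}|^2+C$. By (5) and (20),
$$\sum_t\phi_te_t^\top\sigma_t\ge\frac m2\sum_t\phi_t|e_t|^2-C(H+X+1).$$
Together with (21), this yields
$$V(k+1)\le V(k)-\Gamma+C_1\alpha(\Gamma+X)+C. \tag{22}$$

*Step 3: the state error contracts.* Let $e'$ minimize $\sum_te_t'^\top(Q+\beta_tI)e_t'$ over the trajectories of the homogeneous plant that start from $\chi(k)$. Put $\sigma_t'=-\beta_te_t'$. Then $(e',\sigma')$ is a variation with $p_N=0$.

The difference $(e'',\sigma'')=(e-e',\sigma-\sigma')$ is a variation with zero initial state, the same $p_N$ as $(e,\sigma)$, and $\beta_te_t''+\sigma_t''=\beta_te_t+\sigma_t$. Step 1 applied to it gives
$$\beta_0^2|e_0''|^2\le C(\Gamma+1).$$

The state component of $e_0'$ is $A_N\chi(k)$ for a matrix $A_N$. Let $A_\infty$ be the closed-loop matrix of the infinite-horizon regulator with stage cost $|x_{t+1}|^2+|u_t|^2$. By standard linear-quadratic theory [22], stabilizability implies that $A_\infty$ is Schur and that the optimal $j$-stage costs increase to the infinite-horizon cost.

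For fixed $\alpha$ and $N\to\infty$, the weights $(Q+\beta_tI)/\beta_0$ are uniformly at most $(1+o(1))I$, and they tend to $I$ for each fixed $t$. The scaled cost-to-go from stage $1$ is therefore at most $1+o(1)$ times the infinite-horizon cost. For every fixed $j$, it is at least $1-o(1)$ times the $j$-stage cost. So it converges to the infinite-horizon cost, and $A_N\to A_\infty$.

Hence there are a quadratic norm $|\cdot|_*$ and $\varrho<1$, both independent of $\alpha$, such that $|A_Nx|_*\le\varrho|x|_*$ for $N\ge N_0$. The next state error $\chi(k+1)$ is the sum of $A_N\chi(k)$, the state component of $e_0''$, and $v_k$. For $X_*=\beta_0^2|\chi(k)|_*^2$, Young's inequality gives
$$X_*(k+1)\le X_*(k)-c_2X+C_2(\Gamma+1+\beta_0^2|v_k|^2). \tag{23}$$

*Step 4: conclusion.* Let $U=V+X_*/(4C_2)$. Choose $\alpha_0\le1$ with $C_1\alpha_0\le\min\{1/4,\ c_2/(8C_2)\}$. From (22) and (23),
$$U(k+1)\le U(k)-c(\Gamma+X)+C(1+\beta_0^2|v_k|^2). \tag{24}$$
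Since $1/N\le g_t\le2$, we have $c(\Gamma+X)\le U\le CN(\Gamma+X)$. Also $U(0)\le CN\beta_0^2$, and (21) gives $\beta_0^2|e_0|^2\le C(\Gamma+X+1)$.

If $v\equiv0$, then (24) implies $U(k+1)\le(1-c/N)U(k)+C$. Therefore
$$\beta_0^2|e_0|^2\le C(U(k)+1)\le CN+CN\beta_0^2\exp(-ck/N).$$
With $\beta_0\ge\alpha mN/16$, this proves (18). Summing (24) over $k<T$ and dividing by $T\beta_0^2$ proves (19). ∎

The closed loop satisfies the constraints only up to these errors. Tightening every $\mathcal Y_t$ by at most $\eta/2$ preserves Assumption 3 with margin $\eta/2$. So for fixed $\alpha$, large $N$ and $v\equiv0$, a tightening of order $N^{-1/2}$ enforces the original constraints exactly after $O(N\log N)$ samples. The controller then follows the optimum of the tightened problem.

It remains to show that more computation cannot improve the orders in Theorem 3.

***Theorem 4:*** Consider the plant (13) with $v\equiv0$, and let $N\ge15$. Take any deterministic controller whose input at time $k$ depends only on $x(0),\dots,x(k)$ and $q_0,\dots,q_{k+N-1}$. There are linear terms with $|q_t|\le6$ such that
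$$\limsup_{k\to\infty}|u(k)-u_k^\infty|\ge cN^{-1/2},\qquad\liminf_{T\to\infty}\frac1T\sum_{k<T}|u(k)-u_k^\infty|^2\ge cN^{-2}.$$

*Proof:* Put $L=N+1$ and divide time into blocks of $L+1$ stages. On each block use one of the two instances of Lemma 5, with horizon $L+1$.

The corresponding KKT points concatenate to a KKT point on any finite number of blocks. Indeed, $\xi$ vanishes at the end of each block, so the concatenation is a trajectory. At the first stage of a block, $y+q-\lambda$ equals $0$ or $\vartheta f$. Both are orthogonal to $f'$, so the stationarity equations of the previous block are unchanged. By Lemma 6, the infinite concatenation is $y^\infty$.

The two choices for a block differ only $N$ stages after its beginning. The input applied at the first time of the block therefore depends neither on that choice nor on later ones. Block by block, choose the instance whose optimal first input is farther from the applied input. By Lemma 5, the error is then at least $L^{-1/2}/248$ once in every $L+1$ samples. Both claims follow. ∎

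Theorem 4 applies in particular to MPC that solves every QP exactly.

## VII. Conclusion

Under stabilizability, dissipativity, bounded data and a uniform feasibility margin, ADMM has stagewise error bounds that do not depend on the horizon. For regular schedules, the worst-case error of the weighted average has order $S_K^{-1/4}$. A linearly increasing step-size attains the best order $K^{-1/2}$ among stagewise scalar step-sizes. A parabolic profile along a long horizon lets one under-relaxed iteration per sample attain the worst-case tracking orders of the best deterministic controller with the same preview.

These results concern worst-case orders, and the constants have not been optimized or evaluated numerically. On problems that satisfy a uniform LICQ, a constant step-size may converge linearly and be preferable. We have not proved a last-iterate upper bound for constant step-sizes, or optimality of the closed-loop cost as opposed to the trajectory error. We also do not know whether Theorem 3 holds with $\alpha=1$.
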